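\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx,natbib,tcolorbox}
\newtcolorbox{shaded}{colback=gray!10,boxrule=0pt,arc=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pE}{\widetilde{\mathbb E}}

\title{Complexity of the Multi-affine Locomotion Problem\\ under Time Step Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of planning the contact forces of a legged robot whose contact locations and timings are given. This is a multi-affine equality constrained problem, and ADMM is known to converge linearly on it when the time step is small and the per-step cost weights are fixed. We ask whether a small step makes the problem easy. When angular momentum or its rate carries a running cost that is consistent with continuous time, we prove that the problem is NP-hard, with a gap that does not depend on the step. This holds for a planar biped that never moves its feet. When the running cost involves only the forces, the integrator decides the complexity: the problem is NP-hard under Euler's method and solvable in polynomial time under every Runge--Kutta method of order at least two. As applications, we give a single motion task on which ADMM has exponentially many traps at every resolution, and a linear lower bound on the order of tight moment relaxations.
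\end{abstract}

\section{Introduction}

Motion planning for legged robots is commonly divided into two stages \citep{wensing}. A combinatorial search chooses where and when the limbs touch the environment. A continuous optimizer then finds contact forces that satisfy the Newton--Euler equations for the center of mass (CoM) and the angular momentum. The second stage is solved many times per second, and it is usually regarded as the benign one. Its only non-convex term is the cross product of the CoM position with the total force.

Much work exploits the form of this term. \citet{herzog} write it as a difference of convex quadratics. \citet{dai} minimize a convex upper bound on the angular momentum, and \citet{croc} restrict the CoM to a family of curves on which the term is affine. \citet{ponton16} report that a convex relaxation, with an objective that does not penalize angular momentum directly, was tight in all of their experiments. \citet{ponton21} treat more general objectives by sequential convex approximation. For related robotic problems, moment relaxations of low order often certify global optimality \citep{teng,kang}.

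The cross product is also multi-affine in the forces, which suits the alternating direction method of multipliers (ADMM) \citep{gao,meduri}. The closest work to ours is that of \citet{chao}. They prove that ADMM converges on multi-affine quadratic equality constrained problems, and that it converges linearly to a local minimum when the quadratic coefficients are small. In their Euler discretization of locomotion, these coefficients vanish with the time step $\Delta t$. Linear convergence therefore holds for all small $\Delta t$ (their Corollary 4.2). This suggests a question about the problem itself.

\begin{shaded}
\textit{Does a sufficiently small time step make the locomotion problem easy to solve globally?}
\end{shaded}

To our knowledge, the complexity of this problem has not been determined for any step. Known hardness results in robotics rely on obstacles \citep{canny} or on frictional complementarity \citep{baraff}, and neither is present here. Polynomial programs with a chain structure are NP-hard in general \citep{bienstock}, but the reductions are free to choose the polynomials. Here mechanics dictates the only nonlinearity.

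There is also a reason to expect tractability. In continuous time, the angular momentum about a \emph{fixed} point obeys a linear equation. A discretization need not respect this classical fact, which raises a second question.

\begin{shaded}
\textit{How much of the difficulty comes from the mechanics, and how much is created by the integrator?}
\end{shaded}

We answer both questions by classifying the problem according to the integrator and the running weights on angular momentum and torque. If either weight is positive, the problem is NP-hard for every integrator in our family and at every resolution. If both are zero, it is solvable in polynomial time when one coefficient $\delta$ of the integrator vanishes, and NP-hard otherwise. The result of \citet{chao} is consistent with this: in their regime the effective torque weight decays like $\Delta t^2$. Table~\ref{tab} summarizes the comparison.

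\begin{table}[h]
\centering\small
\caption{Guarantees for the fixed-contact problem}\label{tab}
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
Ref. & Setting & Result\\ \hline
\citet{ponton16} & Convex relaxation with a proxy cost & Tight in experiments\\ \hline
\citet{gao} & ADMM, general multi-affine constraints & Stationary limit points\\ \hline
\citet{chao} & Euler, torque weight $O(\Delta t^2)$, small $\Delta t$ & Linear rate to a local minimum\\ \hline
Theorem~\ref{thm:hard} & Fixed positive momentum or torque weight & NP-hard, gap independent of $\Delta t$\\ \hline
Theorem~\ref{thm:euler} & Zero weights, $\delta\ne0$ (e.g., Euler) & NP-hard\\ \hline
Theorem~\ref{thm:easy} & Zero weights, $\delta=0$ (e.g., midpoint) & Exact, in polynomial time\\ \hline
\end{tabularx}
\end{table}

\section{Problem Setting}\label{sec:setting}

\textbf{Notations:}
We write $h=\Delta t$ for the step, $T$ for the number of steps, $t_i=ih$, and $H=Th$ for the horizon. The Euclidean norm is $|\cdot|$. For a sequence $f=(f_0,\dots,f_{T-1})$ we put $\|f\|^2=h\sum_i|f_i|^2$, and for the angular momentum we put $\|k\|^2=h\sum_i|k_{i+1}|^2$. Running times are bit complexities, with rational inputs written in binary.

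\textbf{Definitions and assumptions:}
The robot has mass $m$, CoM position $c_i$, velocity $v_i$, and angular momentum $k_i$ about the CoM. The initial state is given. At step $i$, forces $f_i=(f_i^1,\dots,f_i^N)\in\R^{3N}$ act at given points $r_i^1,\dots,r_i^N$. Let $F_i=\sum_jf_i^j$ and $u_i=F_i/m+g$, where $g$ is gravity.

\begin{shaded}
\begin{definition}
The \emph{scheme} with rational parameters $(\alpha,\beta,\gamma)$ is
\begin{equation}\label{eq:dyn}
\begin{gathered}
v_{i+1}=v_i+hu_i,\qquad c_{i+1}=c_i+hv_i+\alpha h^2u_i,\qquad k_{i+1}=k_i+h\tau_i,\\
\tau_i=\sum_j(r_i^j-p_i)\times f_i^j,\qquad p_i=c_i+\beta hv_i+\gamma h^2u_i .
\end{gathered}
\end{equation}
Its \emph{defect} is $\delta=1-\alpha-\beta$.
\end{definition}
\end{shaded}

The explicit Euler scheme of \citet{chao} is $(0,0,0)$, with $\delta=1$. The scheme of \citet{ponton21} is $(1,1,1)$, with $\delta=-1$. Exact integration of piecewise constant forces is $(\frac12,\frac12,\frac16)$, with $\delta=0$. A consistent Runge--Kutta method with weights $\mathsf b_s$ and nodes $\mathsf c_s$, applied with the forces held constant on each step, has $\alpha=\beta=\sum_s\mathsf b_s\mathsf c_s$. Its defect is zero exactly when its order is at least two.

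For rational weights $\kappa_0,\kappa_1\ge0$, the \emph{locomotion problem} is
\begin{equation}\label{eq:prob}
\OPT=\min_{f_i\in X_i}J(f),\qquad
J(f)=h\sum_{i=0}^{T-1}\ell_i(f_i)+\kappa_0\|k\|^2+\kappa_1\|\tau\|^2+\phi_T(c_T,v_T,k_T).
\end{equation}
Each running term is a Riemann sum, so the weights keep their meaning as $h\to0$.

\begin{assumption}
The scheme, the weights $\kappa_0,\kappa_1$ and the number $N\ge2$ of contacts are fixed. All other data are rational and form the input. Each $X_i$ is a nonempty polyhedron given by inequalities, each $\ell_i$ is a strongly convex quadratic, and $\phi_T$ is a nonnegative convex quadratic.
\end{assumption}

This assumption is in force throughout. The decision version of \eqref{eq:prob} asks whether $\OPT$ is at most a given rational number. To discuss refinement, we need data that do not depend on $h$.

\begin{definition}
A \emph{plan} specifies $m$, $g$, the initial state, $\phi_T$, an integer horizon $H$, and the data $(r^j,X,\ell)$ on each unit time interval. A step is \emph{admissible} if $h=1/M$ for an integer $M\ge2(1+|\alpha|+|\beta|+|\gamma|)$. A plan and an admissible step define an instance of \eqref{eq:prob}, whose value we denote by $\OPT_h$.
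\end{definition}

The following example shows how a binary choice can appear without any change of contact.

\begin{example}\label{ex}
A planar robot of unit weight stands on feet at $\pm b$. The forces are vertical, and the horizontal CoM position is constant, equal to $by$. For one time unit the left foot carries the load $3/8$, and for the next the right foot does. Zero torque forces the total load to be $\frac{3/4}{1-y}$ and then $\frac{3/4}{1+y}$. The vertical velocity is restored only if these add up to $2$, that is, if $y=\pm\frac12$. One choice raises the CoM and the other lowers it.
\end{example}

\textbf{Algorithm:}
Suppose that $\kappa_0+\kappa_1>0$ and that $\phi_T$ does not depend on $k_T$. Following \citet{chao}, introduce the increments $k'_i=k_{i+1}-k_i$ and write $J(f)=J_0(f)+\phi(h\tau(f))$, where $\phi(k')$ collects the two weighted terms. Both $J_0$ and $\phi$ are strongly convex quadratics. Let $\mu_\phi$ and $L_\phi$ be the extreme eigenvalues of $\nabla^2\phi$. Since $F_i\times F_i=0$, the map $\tau$ is affine in each block $f_i$. ADMM minimizes
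\[
L(f,k',w)=J_0(f)+\phi(k')+\langle w,k'-h\tau(f)\rangle+\frac\rho2|k'-h\tau(f)|^2
\]
over $f_0\in X_0,\dots,f_{T-1}\in X_{T-1}$ and $k'$ in turn, and then adds $\rho(k'-h\tau(f))$ to $w$. We say that ADMM is \emph{started at} $f$ if initially $k'=h\tau(f)$ and $w=-\nabla\phi(k')$. The penalty condition in Theorem 3.1 of \citet{chao} reads $\rho\ge4L_\phi^2/\mu_\phi$.

\section{Theoretical Results}\label{sec:results}

Our reductions start from the NP-complete problem \textsc{Partition} \citep{karp}. Given positive integers $A_1,\dots,A_n$, it asks for a \emph{balanced} sign vector, that is, $\sigma\in\{\pm1\}^n$ with $\sum_j\sigma_jA_j=0$. All hard instances use the same \emph{standing biped}: a planar robot with two point feet at fixed positions on flat ground, each with the friction cone $\Omega=\{(f^x,f^z):|f^x|\le f^z\}$.

\begin{shaded}
\begin{theorem}\label{thm:hard}
Fix any scheme, and suppose that $\kappa_0+\kappa_1>0$. From $A_1,\dots,A_n$ and an integer $K\ge1$, one can compute in polynomial time a plan for the standing biped and a number $J_*>0$ such that, for every admissible $h$,
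\[
\OPT_h\le J_*\ \text{ if a balanced $\sigma$ exists},\qquad \OPT_h>KJ_*\ \text{ otherwise}.
\]
The plan can be taken in either of two forms:
\begin{enumerate}
\item[(a)] $\ell_i(f_i)=\varepsilon|f_i|^2$ for one constant $\varepsilon>0$, and each $X_i$ is the intersection of $\Omega\times\Omega$ with an affine subspace;
\item[(b)] $X_i=\Omega\times\Omega$ at all times, and $\ell_i$ also contains a force tracking term.
\end{enumerate}
In particular, for every admissible $h$, problem \eqref{eq:prob} is NP-hard, even to approximate within any constant factor.
\end{theorem}
\end{shaded}

Neither the plan nor $J_*$ depends on $h$, so refinement cannot remove this hardness. Nor does it come from deciding which contacts to use. In the low-cost motions that we construct, each foot always carries more than $9\%$ of the weight, the CoM stays between the feet, and the angular momentum is identically zero.

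We next remove both running weights. Angular momentum then matters only through its final value, for instance at take-off. The integrator enters through one identity. The angular momentum about the origin, $k^O_i=k_i+m\,c_i\times v_i$, satisfies
\begin{equation}\label{eq:defect}
k^O_{i+1}-k^O_i=h\sum_jr_i^j\times f_i^j+hm\,p_i\times g+\delta mh^2\,v_i\times u_i
\end{equation}
(Lemma~\ref{lem:defect}). The first two terms are affine in the forces. The last has no counterpart in continuous time. For bounded forces and a fixed horizon its sum is $O(h)$, but it changes the complexity of exact solution.

\begin{shaded}
\begin{theorem}\label{thm:euler}
Suppose that $\kappa_0=\kappa_1=0$ and $\delta\ne0$. Then problem \eqref{eq:prob} is NP-hard for every fixed rational $h>0$, even for the standing biped with $X_i=\Omega\times\Omega$.
\end{theorem}
\end{shaded}

\begin{shaded}
\begin{theorem}\label{thm:easy}
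Suppose that $\kappa_0=\kappa_1=0$ and $\delta=0$. Then the decision version of \eqref{eq:prob} can be solved exactly in polynomial time. If $c_T$ or $v_T$ is prescribed, the problem is convex, and it stays convex when convex costs and constraints on $(c_i,v_i,f_i)$ are added.
\end{theorem}
\end{shaded}

The first claim of Theorem~\ref{thm:easy} concerns a problem that is in general non-convex. The three theorems together show that, unless $\mathrm P=\mathrm{NP}$, \emph{problem \eqref{eq:prob} is solvable in polynomial time if and only if $\kappa_0=\kappa_1=\delta=0$}. With zero weights, replacing $v_i$ by $v_{i+1}$ in Euler's position update gives the scheme $(1,0,0)$, and moves the problem from the hard side to the easy side. It is well known that integrators differ in whether they conserve angular momentum \citep{hairer}. What is new here is the consequence for complexity.

\textbf{Approximate solutions:}
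The hard instances use numbers with many bits. This cannot be avoided if one only asks for a small additive error. Appendix~\ref{app:approx} shows that, for bounded forces, additive error $\epsilon$ is achievable in time polynomial in $1/\epsilon$ and in the magnitude of the data.

\section{Application to ADMM and Convex Relaxations}\label{sec:app}

We first locate the regime of \citet{chao}. They keep the curvature of $\phi$ fixed relative to that of the per-step force cost. Their planar experiment, for example, uses $\frac12\sum_i|f_i|^2+W\sum_i|k_i'|^2$ with $W=5$. After multiplication by $h$, this is \eqref{eq:prob} with $\kappa_0=0$ and $\kappa_1=Wh^2$. Small weights do make the problem easy.

\begin{proposition}\label{prop:small}
Fix a plan in which $\phi_T$ does not depend on $k_T$, and fix $R>0$. There is $\kappa_*>0$, independent of $h$, such that $J$ is strongly convex on $\{\|f\|\le R\}$ whenever $\kappa_0+\kappa_1\le\kappa_*$.
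\end{proposition}

Thus refinement convexifies the problem on every fixed ball when $W=o(h^{-2})$. By Theorem~\ref{thm:hard}, the exponent is sharp. At $W=\kappa_1h^{-2}$, which is the scaling that keeps the torque cost in the limit, ADMM can be trapped far from the optimal value. The next two results need no complexity assumption.

\begin{shaded}
\begin{corollary}\label{cor:admm}
Fix any scheme, and suppose that $\kappa_0+\kappa_1>0$. For all integers $n\ge2$ and $K\ge1$, there are a plan with horizon $245n+1$ and a radius $\varrho>0$ with the following property. For every admissible $h$, the feasible set has $2^n-2$ disjoint subsets on which $J>K\cdot\OPT_h$. Each contains a local minimizer, and each contains all feasible points within distance $\varrho$ of one of its points. If $\rho\ge4L_\phi^2/\mu_\phi$, then ADMM started in one of these subsets never leaves it.
\end{corollary}
\end{shaded}

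The moment relaxation of order $r\ge2$ \citep{lasserre} minimizes $\mathcal E[J]$ over linear functionals $\mathcal E$ on polynomials in $f$ of degree at most $2r$. It requires $\mathcal E[1]=1$, $\mathcal E[q^2]\ge0$, $\mathcal E[\psi q^2]\ge0$ for each constraint $\psi\ge0$, and $\mathcal E[\psi q]=0$ for each constraint $\psi=0$, for all $q$ of the permitted degrees.

\begin{corollary}\label{cor:sos}
Fix any scheme, and suppose that $\kappa_0+\kappa_1>0$. For every odd $n\ge9$ and every integer $K\ge1$, there is a plan with horizon $245n+1$ such that, for every admissible $h$ and $2\le r\le(n-1)/4$, the moment relaxation of order $r$ has value less than $\OPT_h/K$. All numerators and denominators in the plan are bounded by a polynomial in $n$ and $K$.
\end{corollary}

\section{Conclusion}

We classified the fixed-contact locomotion problem and found two sources of hardness. A running cost on angular momentum or torque makes it hard at every resolution. A nonzero defect makes it hard even without such a cost, and a change of integrator removes this second source. These are worst-case statements about constructed tasks with widely separated cost weights, and they do not say that ordinary gaits are hard. We have not classified the variant with $\kappa_0=\kappa_1=\delta=0$, running costs on the CoM, and both $c_T$ and $v_T$ free. We also do not know whether the hard cases belong to NP.

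\appendix
\begin{center}\large\textbf{Appendix}\end{center}

\section{Technical Definitions and Lemmas}

Constants hidden in $O(1)$ depend only on the scheme, the weights and $N$. We use three published results.

\begin{lemma}[\citealp{hoffman}]\label{lem:hoffman}
For a feasible system of linear equations and inequalities, the distance from any point to the solution set is at most $\theta$ times the norm of its constraint violation, where $\theta$ depends only on the coefficient matrix. For a rational matrix, Cramer's rule bounds $\log\theta$ by a polynomial in its bit size.
\end{lemma}

\begin{lemma}[\citealp{renegar}]\label{lem:renegar}
For a fixed number of variables and a fixed degree, real solvability of a system of rational polynomial inequalities is decidable in polynomial time.
\end{lemma}

\begin{lemma}[\citealp{grigoriev,laurent}]\label{lem:GL}
For odd $n\ge3$, there is a linear functional $\pE$ on functions on $\{\pm1\}^n$ such that $\pE[1]=1$, $\pE[(\sum_j\sigma_j)^2]=0$, and $\pE[q^2]\ge0$ for every polynomial $q$ of degree at most $(n-1)/2$.
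\end{lemma}

\begin{lemma}\label{lem:defect}
Identity \eqref{eq:defect} holds.
\end{lemma}
\begin{proof}
Since $F_i=m(u_i-g)$ and $u_i\times u_i=0$, the scheme gives
\begin{align*}
k_{i+1}-k_i&=h\sum_jr_i^j\times f_i^j+hm\,p_i\times g-hm\,c_i\times u_i-\beta mh^2\,v_i\times u_i,\\
c_{i+1}\times v_{i+1}-c_i\times v_i&=h\,c_i\times u_i+(1-\alpha)h^2\,v_i\times u_i .
\end{align*}
Add $m$ times the second line to the first.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $B\ge2$ bound $H$, $m$, $1/m$, $|g|$, the initial state and the contact points. On $\{\|f\|\le B\}$, the functions $\|\tau\|^2$ and $\|k\|^2$ and their first two derivatives, measured in the norm $\|\cdot\|$, are bounded by $B^{O(1)}$. The same holds for $J$ if $B$ also bounds the coefficients of $\ell_i$ and $\phi_T$. The bounds do not depend on $h$.
\end{lemma}
\begin{proof}
We have $h\sum_i|f_i|\le\sqrt H\|f\|$ and $h\le H$. Hence $f\mapsto(c_i,v_i,p_i)_i$ is an affine map whose coefficients have norm $B^{O(1)}$ from $\|\cdot\|$ to the supremum norm. Since $\tau_i=\sum_jr_i^j\times f_i^j-p_i\times F_i$, the map $f\mapsto\tau$ is quadratic, with coefficients of norm $B^{O(1)}$ from $\|\cdot\|$ to $\|\cdot\|$. Finally, $k_i-k_0$ is linear in $\tau$, and $|k_i-k_0|\le\sqrt H\|\tau\|$. Each function in the statement is a quadratic function of these maps and of $f$.
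\end{proof}

The next lemma moves linear equations into the cost.

\begin{lemma}\label{lem:soft}
Let $\Gamma=(\Omega\times\Omega)^T$ and $\mathcal P=\{f\in\Gamma:Ef=e\}$. Let $B$ be as in the second part of Lemma~\ref{lem:smooth}. Suppose that each $\ell_i$ is $(1/B)$-strongly convex, that $\mathcal P$ has a point $f^\circ$ with $\|f^\circ\|\le B$, and that every $f\in\Gamma$ is within $\|\cdot\|$-distance $B|Ef-e|$ of $\mathcal P$. For $\Delta>0$ and a suitable $W=B^{O(1)}/\Delta$,
\[
\min_{\mathcal P}J-\Delta\le\min_{f\in\Gamma}\big(J(f)+W|Ef-e|^2\big)\le\min_{\mathcal P}J .
\]
\end{lemma}
\begin{proof}
The upper bound is clear. Let $f$ minimize the penalized cost, let $s=|Ef-e|$, and let $f'$ be the nearest point of $\mathcal P$. We have $J(f)\le J(f^\circ)\le B^{O(1)}$, and all terms of $J$ other than the $\ell_i$ are nonnegative. Strong convexity therefore gives $\|f\|\le B^{O(1)}$. Also $\|f'-f\|\le\|f^\circ-f\|$. By Lemma~\ref{lem:smooth}, both points lie in a ball on which $J$ is $G$-Lipschitz, with $G=B^{O(1)}$. Thus
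\[
J(f)+Ws^2\ge J(f')-GBs+Ws^2\ge\min_{\mathcal P}J-G^2B^2/(4W).\qedhere
\]
\end{proof}

\section{Derivations for the Standing Biped}\label{app:biped}

We use coordinates $(x,z)$ and the planar cross product $a\times a'=a^xa'^z-a^za'^x$. Planar instances embed in $\R^3$ by constraining the third force component to vanish. Set
\[
m=1,\quad g=(0,-1),\quad b=7200,\quad r^{L}=(-b,0),\quad r^R=(b,0),\quad c_0=(0,1000),\quad v_0=0,\quad k_0=0 .
\]
Write $\lambda^L,\lambda^R$ for the vertical loads on the feet. Then
\begin{equation}\label{eq:torque}
\tau_i=b(\lambda_i^R-\lambda_i^L)-p_i^xF_i^z+p_i^zF_i^x .
\end{equation}
Let $\hat c$ be the $C^1$ curve with $\hat c(0)=c_0$, $\hat c'(0)=0$, and $\hat c''=u_i$ on $(t_i,t_{i+1})$. By induction,
\begin{equation}\label{eq:interp}
v_i=\hat c'(t_i),\qquad c_i=\hat c(t_i)+(\alpha-\tfrac12)hv_i,\qquad p_i=\hat c(t_i)+(\tfrac12-\delta)hv_i+\gamma h^2u_i .
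\end{equation}
For an admissible step, each of $|\alpha|h$, $|\delta|h$, $|\frac12-\delta|h$ and $|\gamma|h^2$ is at most $\frac12$.

Given $A_1,\dots,A_n$, let $S=\sum_jA_j$ and $a_j=A_j/(4S)$. Then $\sum_ja_j=\frac14$, and $|\sum_j\sigma_ja_j|\ge1/(4S)$ for every unbalanced $\sigma$.

\paragraph{The constraints.}
The plan begins with a \emph{rest} phase. Then, for each $j=1,\dots,n$, it has a \emph{slide}, \emph{test} $j$, another slide, and a rest. In addition to $f_i\in\Omega\times\Omega$, we impose the following linear equations.
\begin{itemize}
\item Rest, of duration $1$: both forces equal $(0,\frac12)$.
\item Slide, of duration $120$: $F^z=1$. The cones then give $|F^x|\le1$.
\item Test $j$, of duration $4$: both forces are vertical. The four unit subphases have the parameters
\[
(e,P)=(1,1+a_j),\quad(-1,1+a_j),\quad(-1,1-a_j),\quad(1,1-a_j).
\]
We require $\lambda^L=3P/8$ if $e=1$, and $\lambda^R=3P/8$ if $e=-1$.
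\end{itemize}
The horizon is $H=245n+1$. With $y_i=p_i^x/b$, equation \eqref{eq:torque} in a test becomes
\begin{equation}\label{eq:test}
(1-ey_i)F_i^z=\tfrac34P+e\tau_i/b .
\end{equation}

\begin{lemma}\label{lem:yes}
For every admissible $h$ and every $\sigma\in\{\pm1\}^n$, there is a feasible $f^\sigma$ with
\[
\tau\equiv0,\qquad |f_i^\sigma|^2\le4,\qquad v_T=0,\qquad c_T=\Big(0,\ 1001+\sum_j\sigma_ja_j\Big),
\]
and with $\hat c^x=\sigma_jb/2$ throughout test $j$.
\end{lemma}
\begin{proof}
In the slide before test $j$, take $F^x=\sigma_j$ for $60$ time units and then $F^x=-\sigma_j$. This moves $\hat c^x$ from rest at $0$ to rest at $3600\sigma_j=\sigma_jb/2$. Use the opposite signs in the slide after the test. Then $p^x=0$ in every rest phase, so $\tau=0$ there.

In test $j$ we have $y_i=\sigma_j/2$. Take $F^z=P(1+e\sigma_j/2)$, so that $\tau=0$ by \eqref{eq:test}. The foot whose load is not prescribed carries at least $P/8\ge3/32$, and $|f_i|\le F^z<2$. Let $F_{(1)},\dots,F_{(4)}$ be the total loads in the four subphases. They add up to $4$, so the vertical velocity returns to zero. The height increases by
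\[
\tfrac32(F_{(1)}-F_{(4)})+\tfrac12(F_{(2)}-F_{(3)})=3a_j(1+\tfrac{\sigma_j}2)+a_j(1-\tfrac{\sigma_j}2)=4a_j+\sigma_ja_j .
\]

It remains to divide the force between the feet during the slides. There, \eqref{eq:interp} gives $|p^x|\le3631$ and $|p^z|\le1002$, so $|p^x-p^zF^x|<2b/3$. Put
\begin{equation}\label{eq:slide}
\lambda^{R}=\frac12+\frac{p^x-p^zF^x}{2b},\qquad\lambda^L=1-\lambda^R,\qquad f^{L}=\lambda^{L}(F^x,1),\qquad f^{R}=\lambda^{R}(F^x,1).
\end{equation}
Both loads exceed $1/6$, both forces lie in $\Omega$, $|f_i|^2\le2$, and $\tau=0$ by \eqref{eq:torque}.
\end{proof}

The converse rests on an extremal property. The slides cannot move the CoM beyond $|y|=\frac12$, and each test gives its largest vertical impulse at that limit. A motion that ends at rest must therefore reach the limit in every test.

\begin{lemma}\label{lem:rigid}
Let $h$ be admissible and let $f$ be feasible. Suppose that $2\max_i|k_i|\le\eta$ and $|v_T^z|\le\eta$, where $\eta\le1/(10n)$. Then $\hat c^x$ is nonzero at the midpoint of every test. If $\sigma_j=\sigma_j(f)$ denotes its sign in test $j$, then
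\[
\Big|c_T^z-1001-\sum_j\sigma_ja_j\Big|\le2\cdot10^4n^2\eta .
\]
\end{lemma}
\begin{proof}
Write $\xi=\hat c^x$. By hypothesis, the sum of $h\tau_i$ over any consecutive steps has modulus at most $\eta$.

\textbf{i) Rests.} On a rest phase, $\xi$ is affine and $\tau_i=-p_i^x$. By \eqref{eq:interp}, $p_i^x$ is the value of this affine function at $t_i+(\frac12-\delta)h$. Averaging over the $M$ steps gives $|\xi(\bar t-\delta h)|\le\eta$, where $\bar t$ is the midpoint of the phase. The time $\bar t-\delta h$ lies in the phase. The first $\lfloor M/2\rfloor$ steps and the last $\lfloor M/2\rfloor$ steps each last at least $1/3$, so the mean of $p_i^x$ over either group has modulus at most $3\eta$. The two groups differ by a shift of at least $1/2$. Hence $|\xi'|\le12\eta$ and $|\xi|\le13\eta$ on the phase.

\textbf{ii) Slides.} On a slide $[t,t+120]$ we have $|\xi''|\le1$, so
\[
\big|(\xi-60\xi')(t+120)-(\xi+60\xi')(t)\big|=\Big|\int_0^{120}(60-s)\,\xi''(t+s)\,ds\Big|\le3600 .
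\]
On test $j$, write $\xi/b=Y+Vs$, where $s$ is the time from its midpoint. Applying the last bound to the two adjacent slides gives $b|Y\pm62V|\le3600+733\eta$. Therefore
\begin{equation}\label{eq:rhombus}
|Y|+62|V|\le\tfrac12+\eta/9 .
\end{equation}
Let $\sigma_j$ be the sign of $Y$, taken to be $1$ if $Y=0$. Put $d_j=\max\{0,\frac12-|Y|\}$ and $\bar y=\sigma_j(\frac12-d_j)$. By \eqref{eq:interp}, each $y_i$ in the test equals $Y+Vs$ for some $|s|\le3$. Treating the cases $d_j=0$ and $d_j>0$ separately, we obtain from \eqref{eq:rhombus} that
\[
|y_i|\le0.55,\qquad|y_i-\bar y|\le d_j/20+\eta/9 .
\]

\textbf{iii) Tests.} By \eqref{eq:test}, $F_i^z=G_i+E_i$, where
\[
G_i=\frac{3P/4}{1-ey_i},\qquad E_i=\frac{e\tau_i}{b(1-ey_i)} .
\]
On each subphase, the weights $1/(b(1-ey_i))$ are positive, monotone in $i$, and at most $1/3240$. By Abel summation, the sum of $hE_i$ over any consecutive steps of the test has modulus at most $4\eta/3240\le\eta$.

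Let $\bar G_i=\frac34P/(1-e\bar y)$. Since $\frac34P<1$, we have $|G_i-\bar G_i|\le|y_i-\bar y|/(0.45\cdot0.5)\le d_j/4+\eta/2$. Summing over test $j$,
\begin{equation}\label{eq:impulse}
h\sum_i|G_i-\bar G_i|\le d_j+2\eta,\qquad h\sum_i\bar G_i=\frac3{1-\bar y^2}\le4-2d_j .
\end{equation}
The last inequality holds because $3/(1-(\frac12-d)^2)$ is convex on $[0,\frac12]$, with end values $4$ and $3$. The vertical velocity changes only during tests, so
\[
-\eta\le v_T^z\le\sum_j\big(-2d_j+(d_j+2\eta)+\eta\big).
\]
Thus $\sum_jd_j\le4n\eta<\frac12$. In particular, $Y\ne0$ in every test.

\textbf{iv) Final height.} In test $j$, the number $\bar G_i$ differs from the total load $\frac34P/(1-e\sigma_j/2)$ of $f^\sigma$ by at most $4d_j$. By \eqref{eq:impulse} and the bound on the $E_i$, the vertical velocities of $f$ and $f^\sigma$ differ at every step by at most $\sum_j(17d_j+3\eta)\le71n\eta$. Since $c_T=c_0+h\sum_{i<T}v_i+\alpha hv_T$, the final heights differ by at most $(H+1)\cdot71n\eta\le2\cdot10^4n^2\eta$.
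\end{proof}

\section{Proofs of Theorems in Section~\ref{sec:results}}

\subsection*{Proof of Theorem~\ref{thm:hard}}

Use the constraints of Appendix~\ref{app:biped}. Let $\Lambda=256KHS^2$ and $\varepsilon=\Lambda^{-C_0}$, where the integer constant $C_0$ is chosen below. Set
\[
\ell_i(f_i)=\varepsilon|f_i|^2,\qquad\phi_T=|v_T|^2+(c_T^x)^2+\Lambda\varepsilon\,(c_T^z-1001)^2,\qquad J_*=4H\varepsilon .
\]
These data have polynomial bit size and do not involve $h$. By Lemma~\ref{lem:yes},
\begin{equation}\label{eq:Jsigma}
J(f^\sigma)=\varepsilon\|f^\sigma\|^2+\Lambda\varepsilon\Big(\sum_j\sigma_ja_j\Big)^2,\qquad\varepsilon\|f^\sigma\|^2\le J_* .
\end{equation}
So $\OPT_h\le J_*$ if a balanced $\sigma$ exists.

Let $\mathcal U$ be the set of feasible $f$ with $J(f)<\Lambda\varepsilon$. On $\mathcal U$ we have $\|f\|^2\le\Lambda$, so $\|k\|$ and $\|\tau\|$ are at most $\Lambda^{O(1)}$ by Lemma~\ref{lem:smooth}. One of them is also at most $(\Lambda\varepsilon/\max\{\kappa_0,\kappa_1\})^{1/2}$. Moreover $|v_T|^2\le\Lambda\varepsilon$, and for every $l$,
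\[
k_l^2=h\sum_{i<l}(k_{i+1}+k_i)\tau_i\le2\|k\|\,\|\tau\| .
\]
Hence $2\max_i|k_i|$ and $|v_T^z|$ are at most $\Lambda^{O(1)}\varepsilon^{1/4}$, where the exponent does not depend on $C_0$. Choose $C_0$ so that this is at most $\eta=1/(16\cdot10^4n^2S)$. Lemma~\ref{lem:rigid} then assigns a sign vector $\sigma(f)$ to each $f\in\mathcal U$. If $\sigma(f)$ is unbalanced, the lemma gives $|c_T^z-1001|\ge\frac1{4S}-\frac1{8S}$. Since $\|f\|>0$, we conclude that
\begin{equation}\label{eq:bad}
f\in\mathcal U,\ \ \sigma(f)\text{ unbalanced}\quad\Longrightarrow\quad J(f)>\frac{\Lambda\varepsilon}{64S^2}=KJ_* .
\end{equation}
Feasible points outside $\mathcal U$ have $J\ge\Lambda\varepsilon>KJ_*$. This proves form (a).

For form (b), run the construction with $K+1$ in place of $K$. Write the equations at step $i$ as $E_if_i=e_i$, and apply Lemma~\ref{lem:soft} with $|Ef-e|^2=h\sum_i|E_if_i-e_i|^2$ and $\Delta=J_*$. Only four different matrices $E_i$ occur, so Lemma~\ref{lem:hoffman}, applied step by step, gives the required distance bound with an absolute constant. Thus $W$ has polynomial bit size and does not depend on $h$. The new running cost is $\varepsilon|f_i|^2+W|E_if_i-e_i|^2$. \qed

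\subsection*{Proof of Theorem~\ref{thm:euler}}

We use the robot, the initial state and the numbers $a_j$ of Appendix~\ref{app:biped}, with $T=2n+2$. The last term of \eqref{eq:defect} measures the area swept by the velocity vector. We arrange that this area is nearly maximal only when certain variables are nearly $\pm1$. For now we impose $v_T=0$.

\textbf{i) The final angular momentum.} Let $\nu=1/(40S)$ and $R=1+n/\nu$. Define
\[
\mathbf d_0=(0,1),\quad\mathbf d_{2j-1}=(R^{j-n-1},0),\quad\mathbf d_{2j}=(0,\operatorname{sgn}(\delta)R^{-j})\quad(1\le j\le n),\quad\mathbf d_{2n+1}=(1,0).
\]
The accelerations will be $u_i=\omega s_i\mathbf d_i$, with variables $s_i\in[-1,1]$ and a small rational $\omega>0$. Since $R\ge2$, any $s_1,\dots,s_{2n}$ can be completed by $s_0,s_{2n+1}\in[-1,1]$ so that $v_T=0$.

Each step changes only one component of $v$, and $v^xv^z$ vanishes at both ends. Therefore
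\[
h\sum_iv_i\times u_i=2\sum_iv_i^x(v_{i+1}^z-v_i^z),
\]
which gives
\[
\delta h^2\sum_iv_i\times u_i=U\sum_{1\le l\le j\le n}R^{l-j}s_{2l-1}s_{2j},\qquad U=2|\delta|h^3\omega^2R^{-n-1}.
\]
Also $\sum_ip_i\times g=-\sum_ip_i^x=-\omega\sum_i\theta_is_i$, where the rational numbers $\theta_i$ are computable from \eqref{eq:dyn} and do not depend on $\omega$. Let $\bar a_{2j-1}=a_j$ for $1\le j\le n$, and let all other $\bar a_i$ be zero. We prescribe the moment of the contact forces by
\begin{equation}\label{eq:moment}
b(\lambda_i^R-\lambda_i^L)=(\omega\theta_i+U\bar a_i/h)\,s_i .
\end{equation}
Since $k_0^O=0$ and $k_T^O=k_T$, summing \eqref{eq:defect} yields
\begin{equation}\label{eq:kT}
\chi:=\frac{k_T}U-n=Z-D+\zeta,\qquad Z=\sum_ja_js_{2j-1},\qquad D=\sum_j(1-s_{2j-1}s_{2j})\ge0 .
\end{equation}
Here $\zeta$ collects the terms with $l<j$, so $|\zeta|\le n/(R-1)=\nu$.

\textbf{ii) The force sets.} Choose $\omega\le1/10$, of polynomial bit size, so that each coefficient in \eqref{eq:moment} has modulus at most $b/10$. Then $s_i$ determines both loads, which lie in $[0.4,0.6]$, and $|F_i^x|\le0.1$. Write the horizontal forces as $F_i^x/2\pm q$. The values of $q$ for which both forces lie in $\Omega$ form an interval, with end points in $[-0.65,-0.35]$ and $[0.35,0.65]$. Take the largest $q$ for $s_i=1$ and the smallest for $s_i=-1$, and let $X_i$ be the segment joining the two resulting force pairs.

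The ends of $X_i$ lie on the boundary of $\Omega\times\Omega$. Its midpoint has loads $\frac12$, $F^x=0$ and $|q|\le0.15$, so it is interior. Hence $X_i$ is the intersection of $\Omega\times\Omega$ with a rational line. It is parametrized by $s_i\in[-1,1]$, and $s_i$ can be read from $F_i$ as an affine function of $f_i$. On $X_i$, the relations $u_i=\omega s_i\mathbf d_i$ and \eqref{eq:moment} hold, and $|f_i|^2\le2$.

\textbf{iii) The gap.} Take $h\ell_i(f_i)=\nu\bar a_is_i+\nu^2|f_i|^2/(2T)$ and $\phi_T=(k_T/U-n)^2$. Then
\[
\nu Z+\chi^2\le J\le\nu Z+\chi^2+\nu^2 .
\]
If $\sigma$ is balanced, the choice $s_{2j-1}=s_{2j}=\sigma_j$ gives $Z=D=0$ and $J\le2\nu^2$.

Conversely, suppose that $J\le3\nu^2$. Substituting $Z=\chi+D-\zeta$ from \eqref{eq:kT} gives
\[
\nu D+(\chi+\nu/2)^2\le4.25\,\nu^2 .
\]
Thus $D\le4.25\nu$, $|\chi|\le2.6\nu$ and $|Z|\le7.85\nu$. Let $\sigma_j\in\{\pm1\}$ be nearest to $s_{2j-1}$. Then $|\sigma_j-s_{2j-1}|=1-|s_{2j-1}|\le1-s_{2j-1}s_{2j}$, and so
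\[
\Big|\sum_j\sigma_ja_j\Big|\le|Z|+D/4<10\nu=\frac1{4S}.
\]
Hence $\sigma$ is balanced.

Finally, apply Lemmas~\ref{lem:hoffman} and~\ref{lem:soft} with $\Delta=\nu^2/2$. They move the equations of the lines into the $\ell_i$, and the equation $v_T=0$ into $\phi_T$, with a weight of polynomial bit size. The resulting instance has $X_i=\Omega\times\Omega$, and its value is at most $2\nu^2$ exactly when a balanced $\sigma$ exists. \qed

\subsection*{Proof of Theorem~\ref{thm:easy}}

\textbf{i) Reduction to nine variables.} Since $\delta=0$, identity \eqref{eq:defect} shows that $Y=(c_T,v_T,k_T^O)\in\R^9$ has the form $Y_0+\sum_iB_if_i$, with rational coefficients computable in polynomial time. Thus
\[
J(f)=h\sum_i\ell_i(f_i)+\Psi(Y),\qquad\Psi(c,v,k^O)=\phi_T(c,v,k^O-m\,c\times v).
\]
If $c_T$ or $v_T$ is prescribed, then $k_T$ is affine on the feasible set. All $c_i$ and $v_i$ are affine in $f$, so the convexity claims follow.

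In general, define for $w\in\R^9$
\[
\pi_i(w)=\arg\min_{f_i\in X_i}\big\{h\ell_i(f_i)+w^\top B_if_i\big\}.
\]
The function $J$ is coercive, so it has a minimizer $f^\star$. Let $w^\star=\nabla\Psi(Y^\star)$. The first-order condition for $f^\star$ in block $i$ is the optimality condition of the strongly convex program that defines $\pi_i(w^\star)$. Hence $f^\star=\pi(w^\star)$. Every $\pi(w)$ is feasible, so $\OPT=\min_{w\in\R^9}J(\pi(w))$.

\textbf{ii) Enumeration of the pieces.} We use the standard description of a parametric quadratic program \citep{bemporad}. Let $I$ be a set of constraints of $X_i$ with linearly independent normals, so that $|I|\le3N$. The KKT equations with $I$ active have a unique primal-dual solution, which is affine in $w$. Let $Q_{i,I}$ be the polyhedron of all $w$ for which this solution is feasible and has nonnegative multipliers. On $Q_{i,I}$, the primal solution equals $\pi_i(w)$. By Carath\'eodory's theorem for cones, the sets $Q_{i,I}$ cover $\R^9$ for each $i$.

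As $N$ is fixed, these polyhedra are defined by polynomially many hyperplanes. Their arrangement in $\R^9$ has polynomially many open cells, which can be listed by inserting the hyperplanes one at a time and solving linear programs. Each cell is contained in, or disjoint from, each $Q_{i,I}$. On the closure of a cell, $\pi$ is therefore a known affine map, and $J\circ\pi$ is a known polynomial of degree at most four. The closures cover $\R^9$. For each of them, Lemma~\ref{lem:renegar} decides whether this polynomial takes a value at most the given bound. \qed

\subsection{Approximate solutions}\label{app:approx}

The following statement uses the familiar grid method; see \citet{donald} and \citet{bienstock}.

\begin{proposition}
Let $B$ be as in the second part of Lemma~\ref{lem:smooth}, and suppose that $|f_i|\le B$ on each $X_i$. For any scheme and weights, and any $\epsilon\in(0,1)$, a feasible $f$ with $J(f)\le\OPT+\epsilon$ can be found in time polynomial in the input size, $B$ and $1/\epsilon$.
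\end{proposition}
\begin{proof}
Let $\theta\le1$. In each cube of the grid $\theta\mathbb Z^{3N}$ that meets $X_i$, choose one point of $X_i$ by linear programming. Consider the dynamics that uses only these forces and rounds the state to $\theta\mathbb Z^9$ after each step. Compare such a trajectory with an exact one whose forces lie in the same cubes. The increment of $v$ does not depend on the state, that of $c$ depends only on $v$, and that of $k$ depends only on $c$ and $v$. Summing the errors in this order shows that all states are bounded by $(TB)^{O(1)}$, and that the states and costs of the two trajectories differ by at most $\theta(TB)^{O(1)}$. Choose $\theta$ so that this is at most $\epsilon/2$. The rounded problem is a shortest path problem in a layered graph of polynomial size. Applying the comparison to an optimal $f$, and then to the forces of a shortest path, proves the claim.
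\end{proof}

\section{Proofs of Section~\ref{sec:app}}

\subsection*{Proof of Proposition~\ref{prop:small}}

The plan has finitely many running costs, so $J_0$ is $\mu$-strongly convex in the norm $\|\cdot\|$ for some $\mu>0$ independent of $h$. By Lemma~\ref{lem:smooth}, the second derivatives of $\|k\|^2$ and $\|\tau\|^2$ on the ball are bounded by some $G$ independent of $h$. Take $\kappa_*=\mu/(2G)$. \qed

\subsection*{Proof of Corollary~\ref{cor:admm}}

\textbf{i) The subsets.} Use form (a) of Theorem~\ref{thm:hard} with $A=(1,\dots,1,n-1)$. Exactly two sign vectors are balanced, so $\OPT_h\le J_*$. By Lemma~\ref{lem:rigid}, the map $f\mapsto\sigma(f)$ is locally constant on $\mathcal U$. Let $\mathcal U_\sigma$ be its fibers. By \eqref{eq:bad}, $J>K\cdot\OPT_h$ on the $2^n-2$ fibers with $\sigma$ unbalanced.

By \eqref{eq:Jsigma}, $J(f^\sigma)\le\Lambda\varepsilon/8$. Lemma~\ref{lem:smooth} gives a radius $\varrho$, independent of $h$, such that all feasible points within distance $\varrho$ of $f^\sigma$ lie in $\mathcal U$. They form a convex set, so they lie in $\mathcal U_\sigma$. The set $\{f\in\mathcal U_\sigma:J(f)\le J(f^\sigma)\}$ is compact, and $\mathcal U_\sigma$ is relatively open in the feasible set. Hence $\mathcal U_\sigma$ contains a local minimizer.

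\textbf{ii) ADMM cannot leave them.} The updates of $k'$ and $w$ preserve the relation $w=-\nabla\phi(k')$. If $k'$ moves by $\Delta$, its update lowers $L$ by at least $\mu_\phi|\Delta|^2/2$, and the dual update raises $L$ by at most $L_\phi^2|\Delta|^2/\rho$. So, as in \citet{chao}, $L$ at the start of each iteration is at most its initial value $J(f^{\rm init})$.

Since $\rho\ge L_\phi$, we also have the usual majorization (see, e.g., \citealp{themelis}): for every $f$,
\[
L(f,k',w)=J_0(f)+\phi(k')+\langle\nabla\phi(k'),h\tau(f)-k'\rangle+\frac\rho2|h\tau(f)-k'|^2\ge J(f).
\]
By multi-affinity, $L$ is convex in each block $f_i$. It therefore does not increase along the segment from a block to its update. Consequently $J\le J(f^{\rm init})$ on the whole polygonal path through the successive block updates. If $f^{\rm init}\in\mathcal U_\sigma$, this path stays in $\mathcal U$, and hence in $\mathcal U_\sigma$. \qed

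\subsection*{Proof of Corollary~\ref{cor:sos}}

Use form (a) of Theorem~\ref{thm:hard} with $A_1=\dots=A_n=1$. The data are polynomially bounded. Since $n$ is odd, $\OPT_h>KJ_*$.

We claim that $f_i^\sigma=\frac1n\sum_{l=1}^n\varphi_{i,l}(\sigma)$, where each $\varphi_{i,l}$ depends on at most two coordinates of $\sigma$, takes values in $X_i$, and satisfies $|\varphi_{i,l}|^2\le4$. In rests and tests, take $\varphi_{i,l}=f_i^\sigma$. In a slide next to test $j$, the quantities $p^x$ and $F^x$ depend only on $\sigma_j$, and
\[
p^z=\bar z+\frac1{4n}\sum_{l\in I}\sigma_l ,
\]
where $I$ is the set of completed tests and $\bar z=1000+|I|/n$. Formula \eqref{eq:slide} is affine in $p^z$, and it gives a point of $X_i$ of squared norm at most $2$ whenever $|p^z|\le1002$. Define $\varphi_{i,l}$ by this formula, with $p^z$ replaced by $\bar z+\sigma_l/4$ for $l\in I$ and by $\bar z$ otherwise. This proves the claim.

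A nonnegative function of two coordinates of $\sigma$ is the square of a polynomial of degree at most two. It follows that, on $\{\pm1\}^n$, the map $f^\sigma$ has degree at most two, and each cone inequality evaluated at $f^\sigma$ is a sum of squares of polynomials of degree at most two. So is
\[
4-|f_i^\sigma|^2=\frac1n\sum_l\big(4-|\varphi_{i,l}|^2\big)+\frac1n\sum_l|\varphi_{i,l}-f_i^\sigma|^2 .
\]

Define $\mathcal E[q]=\pE[q(f^\sigma)]$, with $\pE$ from Lemma~\ref{lem:GL}. The equality constraints vanish identically at $f^\sigma$. Each expression $q^2$ or $\psi q^2$ in the relaxation becomes a sum of squares of polynomials of degree at most $2r\le(n-1)/2$. Hence $\mathcal E$ is feasible. By \eqref{eq:Jsigma},
\[
\mathcal E[J]=\varepsilon h\sum_i\pE\big[|f_i^\sigma|^2\big]+\frac{\Lambda\varepsilon}{16n^2}\,\pE\Big[\Big(\sum_j\sigma_j\Big)^2\Big]\le4H\varepsilon=J_*<\OPT_h/K .
\]
\qed

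\end{document}
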